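# ABC Reinforcement Learning Is Harder Than ABC Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-free Bayesian reinforcement learning combines inference by simulation, planning in a sampled simulator, and Thompson sampling. We show that each ingredient can work while learning remains intractable. Assuming only that one-way functions exist, we construct block MDPs with two actions and three latent states in which planning is trivial, exact Thompson sampling has small regret, and the posterior can be sampled in polynomial time from the history of *every* efficient policy. Yet every efficient agent has negligible probability of earning any reward. We then construct an oracle relative to which inference takes polynomial time for *all* simulators. There, exact Thompson sampling identifies one of $2^n$ simulators in about $\log n$ episodes, but no algorithm does much better than trying them all.

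## 1 Introduction

Dimitrakakis and Tziortziotis (2013) proposed a modular approach to reinforcement learning with a class of simulators. One draws a simulator from an approximate posterior by Approximate Bayesian Computation (ABC), plans in it, and runs the resulting policy. Since ABC handles complex simulators in other fields, they suggested that it might also scale in reinforcement learning, and identified computation as the outstanding issue. The basic question is therefore whether efficient inference and efficient planning yield efficient learning, at least where exact Thompson sampling explores well.

They also noticed an asymmetry. The exact posterior does not depend on the policy that collected the data, but its ABC approximation does, because simulating a history means running that policy. A learning policy itself performs inference. Each round of inference thus simulates the earlier rounds, and the costs compound.

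This could be a defect of one algorithm, to be repaired by better statistics, samplers or pre-training. We prove that in general it cannot be repaired. Policy dependence creates a superpolynomial gap between inference and learning, which applies to every agent.

### 1.1 The setting

A *simulator class*, indexed by $n$, consists of a prior $\xi$ on a finite set $\Theta$ and an episodic environment $\mu_\theta$ for each $\theta\in\Theta$. In time $\mathrm{poly}(n)$ we can draw $\theta\sim\xi$ and, given $\theta$, simulate an episode. Each episode yields a utility $U\in[0,1]$.

The true parameter is drawn once from $\xi$. A *policy* or *agent* $\pi$ plays $T$ episodes. It may use the complete history $h$, but does not see $\theta$. It is *efficient* if it is implemented by randomised circuits of total size $\mathrm{poly}(n)$. This allows unlimited pre-training, provided that the trained agent is small.

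We write $\pi_\theta$ for an optimal single-episode policy in $\mu_\theta$. The *Bayesian regret* is the expected total utility lost relative to $\pi_\theta$. Exact *Thompson sampling* draws $\theta_t\sim\xi(\cdot\mid h)$ before episode $t$ and plays $\pi_{\theta_t}$ (Thompson, 1933; Strens, 2000).

In a *block MDP* (Du et al., 2019), a small latent MDP emits rich observations. Given $\theta$, each observation determines the latent state that emitted it.

Logarithms are binary, and $\mathrm{negl}(n)$ denotes a quantity that decays faster than any inverse polynomial.

### 1.2 Related work and our contribution

Likelihood-free reinforcement learning has since been implemented with sequential ABC (Masini et al., 2026). Kobiela and Gutmann (2026) implement Thompson sampling with posterior networks, each trained on histories generated with the help of its predecessors. Phan et al. (2019) show that inference errors can give Thompson sampling linear regret. In our examples the error can be any inverse polynomial, and the failure is not specific to Thompson sampling.

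The closest hardness result is due to Golowich et al. (2024). Under a variant of the noisy parity assumption, they show that reward-free exploration in block MDPs can be harder than regression by any prescribed polynomial factor. They also prove an oracle lower bound for reward maximisation. Rohatgi and Foster (2025) show that a stronger oracle, two-context regression, is necessary and sufficient for reward-free exploration. These oracles have a cost that does not depend on the data-collecting policy. Our results concern full Bayesian inference, at a cost polynomial in that of the policy, and neither imply nor follow from theirs.

If one-way functions do not exist, every efficient simulator has an efficient posterior sampler (Impagliazzo and Luby, 1989). Broad forms of passive learning are then easy on average (Blum et al., 1993; Hirahara and Nanashima, 2023). The expense of applying such samplers recursively is a known obstacle in cryptography (Berman et al., 2014). Nested collision finding is studied by Haitner et al. (2007) and Hubáček (2026). Wee (2006) and Xiao (2009) construct oracles with no one-way functions under which, respectively, NP is hard on average and worst-case PAC learning is hard. Those works do not address Bayesian learning problems that posterior sampling solves.

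We prove two separations. Theorem 3.1 derives a polynomial versus superpolynomial gap between inference and learning from any one-way function. Its main ingredient is a sequence of locks in which any noticeable weakness at one level suffices to open the next few levels. Theorem 4.1 treats the opposite situation, where one-way functions do not exist and inference is easy for every simulator. It gives an almost optimal exponential gap relative to an oracle. To our knowledge, both results are new.

Section 2 defines the inference task. Sections 3 and 4 present the two separations, and Section 5 discusses them. All proofs are in the appendix.

## 2 Inference under a learning policy

A simulation-based method produces an approximate posterior $Q(\cdot\mid h)$ that is accurate on average over the histories it simulates. We use the following measure of accuracy.

**Definition 2.1.** *The error of $Q$ under a policy $\pi$ is*
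$$\operatorname{err}(Q,\pi)=\mathbb E\,\|Q(\cdot\mid h)-\xi(\cdot\mid h)\|_{\mathrm{TV}},$$
*where $\theta\sim\xi$ and $h$ is generated by $\pi$ in $\mu_\theta$.*

Equivalently, this is the total variation distance between $(h,\theta)$ and $(h,\hat\theta)$, where $\hat\theta\sim Q(\cdot\mid h)$. The target is the posterior given the complete history, so no information is lost to a summary statistic.

Let $\pi_Q$ be Thompson sampling with $Q$ in place of the posterior, and let $\pi_Q^t$ denote its first $t$ episodes. For learning, it suffices that $Q$ be accurate on its own data.

**Remark 2.1.** *If $\operatorname{err}(Q,\pi_Q^t)\le\delta$ for $0\le t<T$, then the law of $(\theta,h)$ under $\pi_Q^T$ is within $T\delta$ in total variation of its law under exact Thompson sampling.*

One can meet this condition an episode at a time, by simulating the agent built so far and fitting the next posterior. If each round raises the size from $s$ to $s^c$, then $T$ rounds cost $s^{c^T}$. This is polynomial only for constant $T$. We now ask whether any other construction can avoid the growth.

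## 3 Block MDPs with easy inference

Our first result uses the weakest of the standard cryptographic assumptions.

**Assumption 3.1.** *There is a polynomial-time computable function that every polynomial-size circuit family inverts with only negligible probability on a random input.*

**Theorem 3.1.** *Under Assumption 3.1, there is a simulator class of block MDPs with two actions, three latent states and horizon $H=2n$ such that:*

1. *Planning is trivial. Given $\theta$, the policy $\pi_\theta$ runs in polynomial time and always earns utility $1$.*
2. *Exact Thompson sampling has Bayesian regret at most $H+T2^{-\Omega(n)}$.*
3. *Inference is easy. For every efficient policy $\pi$ and every inverse polynomial $\delta$, Algorithm 1 has error at most $\delta$ under $\pi$ for all large $n$. It uses $\mathrm{poly}(n,T,1/\delta)$ steps and black-box runs of $\pi$.*
4. *Learning is hard. Every efficient policy earns utility $0$ in all its episodes, except with negligible probability.*

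Part 4 covers every efficient choice of statistic, tolerance, sampler and exploration rule. The next corollary describes what happens to pre-trained posteriors.

**Corollary 3.1.** *In the same class:*

1. *For all polynomials $s$ and $1/\delta$ and all large $n$, there is a single circuit $Q$ of size $\mathrm{poly}(n,s,1/\delta)$ with error at most $\delta$ under every policy of size at most $s$.*
2. *For every efficient $Q$ and every polynomial $T$,*
$$\frac1T\sum_{t=0}^{T-1}\operatorname{err}(Q,\pi_Q^t)\ \ge\ 1-\frac HT-\mathrm{negl}(n).$$

Thus a posterior network can be accurate for all policies that are polynomially smaller than itself. Once it is used to act, it is almost always wrong.

The environment is a corridor of doors. Each door displays its key inside a lock, and the locks become gradually harder to open. Exact inference opens every lock that it sees, so it advances by at least one door per episode. An efficient policy can reach a door only by exploiting a weakness in one of the last few locks. By replaying the policy, we turn that weakness into a way of opening the new lock.

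### 3.1 A ladder of locks

Assumption 3.1 provides a pseudorandom generator $g:\{0,1\}^n\to\mathbb F_2^\ell$ for any polynomial $\ell$ (Håstad et al., 1999). It also provides pseudorandom functions $F_K:\{0,1\}^n\to\{0,1\}$ with keys $K\in\{0,1\}^n$ (Goldreich et al., 1986). Both are computable in polynomial time. Polynomial-size circuits have negligible advantage in distinguishing them from a uniform string and a uniform function, respectively. Set
$$H=2n,\qquad \ell=2nH+n,\qquad \Delta=8n(H+1),\qquad m=(H+1)\Delta .$$
All vectors and matrices below are over $\mathbb F_2$.

**Definition 3.1.** *Let $1\le k\le H$. To generate a puzzle of level $k$, draw a uniform seed $\rho\in\{0,1\}^n$ and a uniform $2nk\times\ell$ matrix $B$. The solution is $u=g(\rho)$, and the puzzle is*
$$y=(\text{hint},\,B,\,Bu),$$
*where the hint consists of the first $\max(n-k,0)$ bits of $\rho$.*

*To generate a lock of level $k$, draw $m$ independent puzzles $y_i$ of that level, with solutions $u_i$. Draw uniform $r_i\in\mathbb F_2^\ell$ and put $\beta_i=\langle r_i,u_i\rangle$. Draw uniform matrices $A$ of size $k\Delta\times m$ and $V$ of size $n\times m$. The lock and its pad are*
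$$\lambda=\big((y_i,r_i)_{i\le m},\,A,\,A\beta,\,V\big),\qquad w=V\beta .$$

To *open* a lock is to compute its pad. A *test* is a randomised algorithm $D$ with output in $\{0,1\}$. Its *advantage* at level $k$ is
$$\operatorname{adv}_k(D)=|\mathbb E D(\lambda,w)-\mathbb E D(\lambda,w')|,$$
where $w'$ is an independent uniform string.

**Lemma 3.1.** *The locks have the following properties.*

1. *Exhaustive search opens a lock of level $j$ in time $2^j\,\mathrm{poly}(n)$, with failure probability at most $m2^{-n}$.*
2. *At levels $k\ge n$, every efficient test has negligible advantage.*
3. *Let $k<j\le H$, with $2^{j-k}$, $1/\varepsilon$ and $1/\delta$ polynomially bounded. There is an algorithm that, given a lock of level $j$ and black-box access to any test $D$, takes $\mathrm{poly}(n,2^{j-k},1/\varepsilon,1/\delta)$ steps and calls to $D$. It returns a pad or reports failure, and returns a wrong pad with negligible probability. If $\operatorname{adv}_k(D)\ge\varepsilon$ and $n$ is large, it returns the correct pad with probability at least $1-\delta$.*

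Puzzles of adjustable difficulty go back to Merkle (1978) and Dwork and Naor (1992). Shortening the hint is not enough here. An arbitrary generator may be easy on some seeds and very hard on others, so a lucky policy could reach a puzzle that no efficient algorithm solves.

For this reason higher levels also reveal *more* linear information. The extra rows of $B$ let us recognise correct solutions, and the extra rows of $A$ let us fill in the bits of unsolved puzzles. The proof of part 3 borrows the iteration used for hard-core lemmas (Impagliazzo, 1995; Holenstein, 2005). Holenstein and Schoenebeck (2011) give related amplification results.

### 3.2 The environment

The latent dynamics are a combination lock, as in Misra et al. (2020). The parameter $\theta=(K_1,\dots,K_H)$ consists of independent uniform $n$-bit keys. There are two *live* states, $0$ and $1$, and an absorbing state $\dagger$. An episode starts in a uniform live state.

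At step $k$, the live state $b$ emits
$$\big(k,\ \lambda,\ w\oplus K_k,\ v,\ F_{K_k}(v)\oplus b\big),$$
where $(\lambda,w)$ is a fresh lock and pad of level $k$, and $v\in\{0,1\}^n$ is uniform. Action $b$ leads to a fresh uniform live state, and the other action leads to $\dagger$. The state $\dagger$ emits $(k,\dagger)$. The utility is $1$ if the agent is still live after its $H$-th action, and $0$ otherwise.

We say that door $j\le H$ is *seen* if the agent is live at step $j$ of some episode. Door $H+1$ is seen if some episode has utility $1$. The history shows which doors have been seen.

**Lemma 3.2.** *Let $\pi$ be an efficient policy playing at most $T=\mathrm{poly}(n)$ episodes, and let $1\le L<j\le H+1$. There are explicit efficient tests $D_{j,k,t}$, each of which runs $\pi$ once, such that*
$$\mathbb P(\text{door $j$ is seen})\le T2^{-L}+\sum_{k=j-L}^{j-1}\sum_{t=1}^T\operatorname{adv}_k(D_{j,k,t})+\mathrm{negl}(n).$$

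### 3.3 Posterior sampling by replay

Algorithm 1 combines the two lemmas. Like ABC, it receives the history and the policy, runs the policy in simulation, and never evaluates a likelihood. Unlike rejection ABC, it is tailored to the class.

> **Algorithm 1** Replay-Posterior
>
> **input** History $h$ of at most $T$ episodes, policy $\pi$, accuracy $\delta$.
>
> Set $L=\lceil\log(4HT/\delta)\rceil$ and $\varepsilon=\delta/(8HLT)$.
>
> **for** $j=1,\dots,H$:
> 1. If door $j$ is not seen in $h$, draw $\hat K_j$ uniformly and go to the next $j$.
> 2. Read $\lambda$ and $w\oplus K_j$ from the first live observation at step $j$.
> 3. If $j\le L$, open $\lambda$ by exhaustive search.
> 4. If $j>L$, apply Lemma 3.1(3) to $\lambda$ with each of the $LT$ tests $D_{j,k,t}$, using advantage $\varepsilon$ and failure probability $\delta/(2H)$.
> 5. Obtain $\hat K_j$ by unmasking with the first pad found. If there is none, set $\hat K_j=0$.
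>
> **return** $(\hat K_1,\dots,\hat K_H)$.

## 4 General-purpose inference

Theorem 3.1 exploits the existence of hard inference problems elsewhere. One might hope that a method which handles *every* simulator would suffice. Model a simulator as a circuit $C$ applied to a uniform seed $\rho$. The strongest inference task is to sample $\rho$ given $C(\rho)$, since this gives a posterior sample of every internal variable.

In the next theorem, simulators and agents all have access to one oracle. A query costs as many steps as its length. The size of a circuit is the length of its description, which is at least its number of wires.

**Theorem 4.1.** *For every $\gamma\in(0,1)$ there are a constant $c$ and an oracle relative to which the following hold.*

1. *Inference is always easy. One routine, given any circuit $C$ of size at most $s$ and the value $C(\rho)$, returns $\rho'$ in $O(s^c)$ steps such that $(\rho',C(\rho))$ is within $1/s$ of $(\rho,C(\rho))$ in total variation. This includes circuits that call the routine.*
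2. *For each $n$ there is a class of $2^n$ deterministic simulators, with a uniform prior, two actions and trivial planning, on which exact Thompson sampling earns utility $1$ in all but at most $\lceil\log(n+1)\rceil$ episodes.*
3. *On this class, an agent that has a $d$-bit program and runs for $\tau$ steps earns nonzero utility with probability at most*
$$36\,(d+n)\,\tau^{1+\gamma}\,2^{-n}.$$
*The program may depend arbitrarily on $n$ and on the oracle.*

For large $n$, a fixed algorithm therefore needs $2^{(1-\gamma)n}$ steps to succeed with constant probability. A pre-trained agent needs time or program length at least $2^{n/3}$.

In comparison, rejection ABC with exact matching, replaying the past actions, uses at most $2^n$ prior draws per episode in expectation. On this class the original algorithm is thus almost optimal, even among algorithms with a general-purpose inference routine. Taking $n=2^T-1$ also shows that doubly exponential growth in $T$, as in Section 2, can be unavoidable.

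**The environment.** Each $\theta\in\{0,1\}^n$ has a hidden *code* $\sigma(\theta)$, where $\sigma$ permutes $\{0,1\}^n$ for every $n$. The agent spells out a guess $a\in\{0,1\}^n$. It earns utility $1$ if $a=\theta$ and $0$ otherwise, and observes
$$G(\theta,a)=\begin{cases}\checkmark & a=\theta,\\ \text{the first $\min(2k+1,n)$ bits of }\sigma(\theta) & a\ne\theta,\end{cases}$$
where $k$ is the length of the longest common prefix of $\sigma(a)$ and $\sigma(\theta)$. The oracle provides $G$, but not $\sigma$.

**The inference routine.** Even a simulator that knows $\theta$ can read a long prefix of its code only by finding another string with a similar code. We show that the routine for circuits of size $s$ needs only the first $O(\log s)$ bits of all codes, together with a few exceptional pairs. It finds those pairs by running the circuit.

This last device is the heavy-query technique of Impagliazzo and Rudich (1989). Letting an oracle's knowledge grow with the query size follows Impagliazzo (2011). We handle pre-training by the multi-instance method, as in Chung et al. (2020).

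## 5 Conclusion

The dependence of ABC on the policy is a computational barrier in its own right. Under any one-way function, efficient inference for every efficient policy does not give efficient learning, even with trivial planning and three latent states. Inference for all simulators at once does not give it by any relativising argument.

Our classes are artificial, and the second separation is relative to an oracle. The results do not show that particular physical simulators are hard, and they leave room for guarantees under additional structure. They do show that an inference method can pass validation under all policies up to a given size and still fail under its own. A guarantee for likelihood-free reinforcement learning must account for the cost of simulating the learner.

## A Collected proofs

**Proof of Remark 2.1.** Run the two agents with the same $\theta$. While their histories agree, couple their parameter draws maximally, and use the same episode whenever the draws agree. The probability that the first disagreement occurs in episode $t+1$ is at most $\operatorname{err}(Q,\pi_Q^t)$. Sum over $t$. ∎

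The proof of Lemma 3.1 uses three standard facts.

- **(F1)** A uniform binary $a\times b$ matrix fails to have rank $\min(a,b)$ with probability at most $2^{-|a-b|}$.
- **(F2)** By Hoeffding's inequality, a binomial variable with $m$ trials deviates from its mean by more than $\Delta/4$ in a given direction with probability at most $e^{-\Delta^2/(8m)}=e^{-n}$.
- **(F3)** (Goldreich and Levin, 1989.) Given $\alpha>0$ and black-box access to a randomised map $P:\mathbb F_2^\ell\to\mathbb F_2$, one can compute a list of vectors in time $\mathrm{poly}(\ell,1/\alpha)$ with the following property. Each $u$ with $|\mathbb P(P(r)=\langle r,u\rangle)-\frac12|\ge\alpha$, for uniform $r$, belongs to the list with probability at least $\frac12$.

Security is assumed against circuit families. Hence, for each polynomial size bound, the negligible terms below are uniform over levels, tests and policies within that bound.

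**Proof of Lemma 3.1.**

*Part 1.* For each puzzle, try the $2^{\min(j,n)}$ seeds that extend the hint, and check their images against $Bu$. An image $u'\ne u$ passes with probability at most $2^{-2n}$ over $B$. So, except with probability $m2^{-n}$, we obtain every $u_i$. These determine $\beta$ and $w$.

*Part 2.* For $k\ge n$ there is no hint, so the lock and pad depend on the seeds only through the $u_i$. Replacing these by uniform vectors changes the advantage negligibly.

After the replacement, $r_i$ lies in the row space of its puzzle's matrix with probability at most $2^{2nH-\ell}=2^{-n}$. If this happens for no $i$, then $\beta$ is uniform given $(y_i,r_i)_{i\le m}$. The matrix obtained by stacking $A$ and $V$ has at most $m-n$ rows. By (F1) it has full row rank except with probability $2^{-n}$. In that case $V\beta$ is uniform given $\lambda$.

*Part 3.* A *solver* $W$ is a randomised algorithm that maps a puzzle of level $k$ to a list of vectors. Let $p(W)=\mathbb P(u\notin W(y))$, over the puzzle and the coins of $W$. Put
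$$p_k=(k+\tfrac12)\Delta/m,\qquad \alpha=\varepsilon/(8m).$$
The procedures below are defined for any $D$. In the analysis of Steps 1 and 2, assume that $\operatorname{adv}_k(D)\ge\varepsilon$.

*Step 1: a solver with $p(W)>p_k$ can be improved.* Generate $(y_i,u_i,r_i,\beta_i)_{i\le m}$ as in a lock of level $k$. Run $W$ independently on each $y_i$, and let
$$I=\{i:u_i\notin W(y_i)\}.$$
Draw independent uniform bits $\eta_1,\dots,\eta_m$. For $0\le q\le m$, let $\beta^q$ be $\beta$ with $\beta_i$ replaced by $\eta_i$ for all $i\in I$ such that $i\le q$.

For $e\in\mathbb F_2^m$, draw fresh $A,V,w'$, form $\lambda(e)=((y_i,r_i)_i,A,Ae,V)$, and set
$$Z(e)=D(\lambda(e),Ve)-D(\lambda(e),w')\in\{-1,0,1\}.$$
Then $|\mathbb EZ(\beta^0)|\ge\varepsilon$.

By (F2), $|I|\ge(k+\frac14)\Delta\ge k\Delta+2n$ except with probability $e^{-n}$. By (F1), the columns indexed by $I$ in the stacked matrix then have rank $k\Delta+n$, except with probability $2^{-n}$. On this event, the bits $(\eta_i)_{i\in I}$ make $(A\beta^m,V\beta^m)$ uniform given all the other variables. Hence
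$$|\mathbb EZ(\beta^m)|\le2^{1-n}\le\varepsilon/2 .$$
For $q$ uniform in $\{1,\dots,m\}$, telescoping gives
$$\big|\mathbb E[Z(\beta^{q-1})-Z(\beta^q)]\big|\ge\frac{\varepsilon}{2m}=4\alpha. \tag{A.1}$$

Call $\chi=(q,(y_i,r_i,\beta^q_i)_{i\ne q})$ the *context*. It is independent of $(y_q,u_q,r_q,\mathbb I\{q\in I\})$. Let $Z_\chi(y,r,b)$ be the variable $Z$ obtained by placing $(y,r,b)$ in position $q$. It can be sampled from $\chi,y,r,b$ with two calls to $D$.

Define a predictor $P_{\chi,y}(r)$ as follows. Draw a uniform bit $b$ and compute $Z=Z_\chi(y,r,b)$. Output $b$ with probability $(1+Z)/2$, and $1-b$ otherwise. Its bias towards $u$ is
$$\begin{aligned}a(\chi,y,u)&=\mathbb P\big(P_{\chi,y}(r)=\langle r,u\rangle\big)-\tfrac12\\&=\tfrac14\,\mathbb E\big[Z_\chi(y,r,\langle r,u\rangle)-Z_\chi(y,r,1\oplus\langle r,u\rangle)\big],\end{aligned}$$
where $\chi,y,u$ are held fixed.

The vectors $\beta^{q-1}$ and $\beta^q$ agree unless $q\in I$, in which case the true bit at $q$ is replaced by a uniform one. Also, $r_q$ is independent of $(\chi,y_q,u_q,\mathbb I\{q\in I\})$. Thus the expectation in (A.1) equals $2\,\mathbb E[\mathbb I\{q\in I\}\,a(\chi,y_q,u_q)]$. Since $|a|\le\frac12$,
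$$2\alpha\le\mathbb E\big[\mathbb I\{q\in I\}\,|a|\big]\le\alpha+\tfrac12\,\mathbb P(q\in I,\ |a|\ge\alpha).$$
The last probability is therefore at least $2\alpha$.

Let $W_\chi(y)$ be the union of $W(y)$ and the list obtained by applying (F3) to $P_{\chi,y}$ with independent coins. Then $p(W_\chi)\le p(W)$ for every $\chi$, and
$$\mathbb E_\chi\,p(W_\chi)\le p(W)-\alpha. \tag{A.2}$$

*Step 2: iteration.* Start with the solver that returns the empty list. For $R=\lceil2/(\alpha\delta)\rceil$ rounds, draw a context using the current solver and replace $W$ by $W_\chi$.

The failure probability never increases. So if the final solver has $p(W)>p_k$ with probability $f$, then (A.2) shows that every round decreases $\mathbb E\,p(W)$ by at least $\alpha f$. Hence $f\le1/(\alpha R)\le\delta/2$.

Each context is stored as a string, and $P_{\chi,y}$ does not call any earlier solver. Evaluating $W$ thus takes at most $R$ applications of (F3). The whole construction takes $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ steps and calls to $D$.

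*Step 3: opening a lock of level $j$.* For each puzzle in the lock, split $B$ into its first $2nk$ rows $B'$ and the remaining rows $B''$. There are at least $2n$ of the latter. For each of the at most $2^{j-k}$ extensions of the hint to $\max(n-k,0)$ bits, run $W$ on that extension together with $(B',B'u)$. Declare the puzzle solved if some candidate $u'$ satisfies $B''u'=B''u$.

The candidates and $u$ are jointly independent of $B''$. Each wrong candidate therefore passes with probability at most $2^{-2n}$. There are polynomially many candidates, so except with negligible probability every declared solution is correct. This holds for any $D$.

The solved puzzles give their bits $\beta_i$. If the columns of $A$ at the unsolved puzzles are linearly independent, recover the other bits from $A\beta$ and return $V\beta$. Otherwise report failure. A wrong pad is thus returned with negligible probability.

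Now suppose that $p(W)\le p_k$. For each puzzle, the correct extension of the hint gives a correctly distributed puzzle of level $k$. These puzzles are independent of each other and of the stored contexts. By (F2), at most $(k+\frac34)\Delta$ puzzles remain unsolved, except with probability $e^{-n}$. The matrix $A$ is independent of the unsolved set and has $j\Delta\ge(k+1)\Delta$ rows. By (F1), the required columns are independent except with probability $2^{-\Delta/4}$. The total failure probability is at most $\delta/2+\mathrm{negl}(n)\le\delta$. ∎

**Proof of Lemma 3.2.** Draw in advance a lock and pad for every step $k$ and episode $t$. Replace the $LT$ pads with $j-L\le k<j$ by independent uniform strings, one at a time in a fixed order.

The test $D_{j,k,t}$ draws its own $\theta$ and simulates $\pi$. It uses its input as the lock and pad at position $(k,t)$, uniform pads at the earlier positions in the order, and true pads elsewhere. It outputs $1$ if door $j$ is seen. Each replacement changes the probability of this event by exactly $\operatorname{adv}_k(D_{j,k,t})$ in absolute value.

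After all replacements, the masked keys at these $L$ steps are independent uniform strings. The keys $K_{j-L},\dots,K_{j-1}$ are then used only to evaluate $F$. Replace the corresponding functions by uniform random functions, at negligible cost. The points $v$ at each of these steps are distinct across episodes except with probability $LT^22^{-n}$. So, again at negligible cost, we may replace all their function values by fresh uniform bits.

In the resulting experiment, the live state at each of these steps is uniform given everything the agent has observed. An episode survives all $L$ steps with probability at most $2^{-L}$. A union bound over the episodes completes the proof. ∎

**Proof of Theorem 3.1.**

*Part 1.* Given $K_k$, the last two components of a live observation reveal $b$. So $\mu_\theta$ is a block MDP, and playing $b$ at every step earns utility $1$.

*Part 2.* For each seen door $j\le H$, apply exhaustive search to its first lock and unmask the key. Let $E(h)$ be the set of parameters that agree with these decoded keys. The first lock at a door can be drawn in advance, independently of whether it is ever shown. By Lemma 3.1(1), under any policy,
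$$\mathbb P(\theta\notin E(h))\le Hm2^{-n}. \tag{A.3}$$
If $\theta_t$ is a posterior sample, then $(h,\theta_t)$ has the same law as $(h,\theta)$, so (A.3) also holds for $\theta_t$.

When both $\theta$ and $\theta_t$ belong to $E(h)$, the policy $\pi_{\theta_t}$ passes every door seen so far. The episode then earns utility $1$ or sees a new door among $1,\dots,H$. The latter happens at most $H$ times. The regret is therefore at most $H+2THm2^{-n}$.

*Part 3.* We bound the probability that door $j$ is seen and $\hat K_j\ne K_j$. For $j\le L$, it is negligible by Lemma 3.1(1).

Let $j>L$. If door $j$ is seen with probability at most $\delta/(2H)$, that is already a sufficient bound. Otherwise, since $T2^{-L}\le\delta/(4H)$, Lemma 3.2 gives, for large $n$,
$$\sum_{k,t}\operatorname{adv}_k(D_{j,k,t})\ge\frac{\delta}{8H}.$$
Some test thus has advantage at least $\varepsilon$. By Lemma 3.1(3), the attempt using this test finds the correct pad except with probability $\delta/(2H)$. The probability that any attempt returns a wrong pad is negligible. Summing over $j$, all seen keys are recovered except with probability $\delta/2+\mathrm{negl}(n)\le\delta$.

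The likelihood of $h$ does not involve the unseen keys. Given $h$ and the seen keys, the unseen ones are therefore independent and uniform. Let $\tilde\theta$ consist of the true seen keys and the algorithm's draws of the unseen keys. Then $(h,\tilde\theta)$ has the law of $(h,\theta)$, and the output equals $\tilde\theta$ except with probability $\delta$. This proves the error bound. The cost bound follows from $2^L\le8HT/\delta$.

*Part 4.* Apply Lemma 3.2 with $j=H+1$ and $L=n$. All levels in the sum exceed $n$, so each advantage is negligible by Lemma 3.1(2). ∎

**Proof of Corollary 3.1.**

*Part 1.* For each $j$, let $\pi_j$ maximise the probability of seeing door $j$ among policies of size at most $s$. Let $Q$ be Algorithm 1 with $T=s$, using $\pi_j$ in the tests for door $j$. Building in these $H$ policies gives a circuit of size $\mathrm{poly}(n,s,1/\delta)$.

If $\pi_j$ sees door $j$ with probability at most $\delta/(2H)$, so does every policy of size at most $s$. Otherwise, the preceding proof shows that $Q$ opens a fresh lock of level $j$ except with probability $\delta/(2H)+\mathrm{negl}(n)$. This guarantee does not depend on which policy reached the lock. The rest of that proof is unchanged.

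*Part 2.* Let $h_t$ be the history after $t$ episodes of $\pi_Q$, and let $\hat\theta_t\sim Q(\cdot\mid h_t)$ be its next draw. If $\theta,\hat\theta_t\in E(h_t)$, the next episode sees a new door among $1,\dots,H$ or earns utility $1$. Since $\pi_Q$ is efficient, (A.3) and Theorem 3.1(4) give
$$\sum_{t=0}^{T-1}\mathbb P(\hat\theta_t\in E(h_t))\le H+\mathrm{negl}(n).$$
On the other hand,
$$\operatorname{err}(Q,\pi_Q^t)\ge\mathbb P(\theta\in E(h_t))-\mathbb P(\hat\theta_t\in E(h_t)).$$
Average over $t$ and apply (A.3) again. ∎

**Proof of Theorem 4.1.** Let $c=\lceil32/\gamma\rceil$. Choose $\sigma$ uniformly and independently at each length. The oracle consists of $G$ and a function $\mathrm{Inv}$ defined below. We show that all the claims hold together with positive probability over $\sigma$.

*The oracle.* A valid query to $\mathrm{Inv}$ has the form $(s,C,y,\omega)$. Here $s\ge16$ is a power of two, $C$ is an oracle circuit of size at most $s$, $|y|\le s$, and $\omega$ has exactly $s^c$ bits. Other queries receive a fixed answer. The routine in part 1 rounds $s$ up to such a value and calls $\mathrm{Inv}$ with uniform $\omega$.

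Let $\sigma^{[b]}$ be the table of the first $b$ bits of every code. Call a pair $(\theta,a)$ *$s$-deep* if $\theta\ne a$ and their codes share a prefix of length $16\log s$. The table $\sigma^{[32\log s]}$ determines which pairs are $s$-deep, and it determines $G$ on all other pairs.

We define $\mathrm{Inv}$ by induction on $s$, maintaining the following property.

> **(P)** Queries with parameter $s$ are answered by a fixed deterministic procedure that reads $\sigma^{[32\log s]}$ freely and makes at most $s^5$ queries to $G$, whatever answers it receives.

A circuit of size $\tau$, or a program running for $\tau$ steps, can only use parameters $s'$ with $(s')^c\le\tau$. Substituting the procedures from (P) *unfolds* it into a procedure that reads $\sigma^{[b]}$, with $b=\lfloor(32/c)\log\tau\rfloor$, and makes at most $\tau$ queries to $G$. In particular, unfolding a circuit of size $s$ involves only parameters smaller than $s$.

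To answer $(s,C,y,\omega)$, use $\omega$ as the source of randomness in the following steps.

1. Draw $i$ uniformly from $\{0,\dots,s^4-1\}$. Run the unfolded $C$ on $i$ uniform seeds, recording all queries to $G$ and their answers.
2. Define $\tilde G$ from the table on pairs that are not $s$-deep, and from the record on recorded deep pairs. On all other pairs let it return a fixed answer. Let $\tilde C$ be the unfolded $C$ with $\tilde G$ in place of $G$.
3. Return an element of $\tilde C^{-1}(y)$, selected by reducing a uniform $2s$-bit integer modulo the size of this set. Return zeros if the set is empty.

The selection is within $2^{-s}$ of uniform, and $\omega$ is long enough for all the draws. Only the first step queries $G$, so (P) holds.

*Part 1.* Fix $\sigma$, $s$ and $C$. Given the record, let $p$ be the probability that the unfolded $C$, run on a fresh seed, queries an unrecorded deep pair. Then $C(\rho)=\tilde C(\rho)$ except with probability $p$. Resampling $\rho$ uniformly from $\tilde C^{-1}(\tilde C(\rho))$ preserves the law of $(\rho,\tilde C(\rho))$. Passing from $C$ to $\tilde C$ and back, we find that the inference error is at most
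$$2\,\mathbb Ep+2^{-s}.$$

Consider $s^4$ independent runs of the unfolded $C$. Since $i$ is uniform, $\mathbb Ep$ is the expected fraction of these runs that query a deep pair not queried in any earlier run.

At most $J=2s^5$ strings occur in their queries. Reveal the code of each string when it first occurs. Call the string a *hit* if it forms an $s$-deep pair with an earlier string, and let $X$ be the number of hits. At most $2X$ strings belong to deep pairs, so at most $4X^2$ distinct deep pairs are queried. Therefore
$$\mathbb Ep\le4s^{-2}+\mathbb P(X\ge s\mid\sigma). \tag{A.4}$$

Now let $\sigma$ be random. Condition on $\sigma^{[b]}$, where $b=\lfloor(32/c)\log s\rfloor\le\log s$. Only strings of length $n>16\log s$ can be hits. Given the past, the code of a new such string is uniform among the unrevealed codes with its $b$-bit prefix. There are at least $2^{n-b}-J\ge2^{n-b-1}$ of these, and at most $J2^ns^{-16}$ of them would make it a hit. Its conditional probability of being a hit is thus at most $4s^{-10}$. Consequently,
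$$\mathbb P(X\ge s)\le\binom Js(4s^{-10})^s\le(8s^{-5})^s\le2^{-3s}.$$

By Markov's inequality, $\mathbb P(X\ge s\mid\sigma)\le2^{-s}$ except with probability $2^{-2s}$ over $\sigma$. There are fewer than $2^{s+1}$ circuits of size at most $s$. A union bound shows that, with probability greater than $3/4$, this inequality holds for all valid $s$ and $C$. By (A.4), the error is then at most $8s^{-2}+3\cdot2^{-s}\le1/s$.

*Part 2.* The optimal policy spells out $\theta$. Let $k_t$ be the length of the common prefix of $\sigma(\theta_t)$ and $\sigma(\theta)$, where $\theta_t$ is the $t$-th Thompson sample. Every parameter consistent with the resulting observation shares the first $\min(2k_t+1,n)$ code bits with $\theta$. Hence
$$k_{t+1}+1\ge\min\{2(k_t+1),\,n+1\}.$$
After $\lceil\log(n+1)\rceil$ episodes, every sample equals $\theta$.

*Part 3.* Fix $n$, a $d$-bit program and a time bound $\tau\le2^n$. For larger $\tau$ the claim is trivial. Let $f(\sigma)$ be the program's probability of earning nonzero utility. Put
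$$b=\lfloor(32/c)\log\tau\rfloor,\qquad M=2^{n-b}\ge2^n\tau^{-\gamma},\qquad R=3(d+n).$$
It suffices to show that $f(\sigma)\le12R\tau/M$. We may assume that $4R\tau\le M$, since otherwise this is trivial.

Run the unfolded program $R$ times with independent true parameters and coins, keeping the same $\sigma$. All runs succeed with probability $\mathbb Ef(\sigma)^R$.

Generate each true parameter by drawing its code $z$ uniformly, independently of $\sigma$. The environment's response to a guess $a$ is a function of $z$ and $\sigma(a)$. Condition on $\sigma^{[b]}$, reveal $z$ at the start of each run, and reveal the code of every string that is queried or played. Each run reveals at most $2\tau$ strings.

A run succeeds only if $z$ is the code of a revealed string. Given the earlier runs, $z$ is the code of one of their strings with probability at most $2R\tau/2^n$. Each newly revealed string has code $z$ with conditional probability at most $1/(M-2R\tau)\le2/M$. So each run succeeds with conditional probability at most $6R\tau/M$, and
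$$\mathbb Ef(\sigma)^R\le(6R\tau/M)^R .$$

By Markov's inequality, $f(\sigma)>12R\tau/M$ with probability at most $2^{-R}$. Summing over all lengths, programs and time bounds gives at most
$$\sum_{n\ge1}\sum_{d\ge1}2^{d+n}\,2^{-3(d+n)}=\frac19 .$$
Since $\frac14+\frac19<1$, some $\sigma$ satisfies parts 1 and 3 together. Part 2 holds for every $\sigma$. ∎
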